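\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{TV}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Value of Experiments in Causal Discovery:\\ The Exponents $2/3$, $4/5$ and $6/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wadhwa and Dong bounded the sample complexity of discrete causal discovery under a minimum level of dependence, and proposed to value an experiment as an answer from a conditional independence (CI) oracle. We determine how far actual experiments can reduce the sample complexity. The system consists of a covariate with $M$ values and a fixed number $N$ of further variables, of which an experiment may set at most $k$. For a fixed small level of dependence, the optimal number of samples is $\Theta(M^{2/3})$ if $k\ge N-1$, $\Theta(M^{4/5})$ if $(N-1)/2\le k<N-1$, and $\Theta(M^{6/7})$ otherwise. The last rate needs no experiments, so small experiments save at most a constant factor. More generally, for every family of permitted targets we find the trade-off between passive and experimental samples, up to constants, throughout the sublinear regime. The lower bounds hold for adaptive experiments, even when an expert reveals the causal order and answers every CI query but one.
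\end{abstract}

\section{Introduction}

Passive data are often plentiful, while experiments are expensive. Before running an experiment to learn a causal structure, one would like to know how many passive observations it can replace.

Wadhwa and Dong~\cite{WD} approached this question through sample complexity. They bounded the number of samples used by the Inferred Causation (IC) algorithm when every conditional dependence has strength more than $\eps$ in total variation. They modeled domain expertise as a partial CI oracle, and suggested valuing an experiment as an answer from that oracle. An actual experiment, however, sets only some of the variables and returns finitely many noisy samples.

We determine the value of such experiments under the same assumption on dependence. We consider systems in which the difficulty comes from the number of contexts. There is a covariate $Z$ with $M$ values, such as a vector of baseline measurements, which cannot be manipulated. There are also $N$ variables on a small alphabet, with $N$ fixed and $M$ large. The analysis in~\cite{WD} assumes more samples than contexts, so here it requires at least $M$ samples. We make three contributions.

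\begin{itemize}
\item We show that the optimal exponent is determined by a covering number $\tau$: the number of permitted target sets needed to cover all of the $N$ variables but one. The exponent is $2/3$ for $\tau=1$, $4/5$ for $\tau=2$, and $6/7$, the passive exponent, for $\tau\ge3$.
\item We find the number $q$ of experimental samples needed to supplement $m$ passive samples (Table~\ref{tab}). Even a useful experiment has a minimum useful size. For example, when $\tau=2$, a budget of $o(M^{5/7})$ experimental samples does not change the order of $m$.
\item We show that expertise and experiments can be complements. There is a design for which neither the causal order nor the experiments improve the exponent $6/7$, but the two together give $2/3$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llcll}
\toprule
Design & Targets of size $\le k$ & Type $(d,e)$ & Total samples & $q$ needed, given $m$\\
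\midrule
$\tau=1$, $N=2$ & $k\ge1$ & $(2,1)$ & $M^{2/3}/\eps^{4/3}$ & $M^2/(m^2\eps^4)$\\
$\tau=1$, $N\ge3$ & $k\ge N-1$ & $(2,2)$ & $M^{2/3}/\eps^{4/3}$ & $M/(m^{1/2}\eps^2)$\\
$\tau=2$ & $(N-1)/2\le k<N-1$ & $(3,2)$ & $M^{4/5}/\eps^{6/5}$ & $M^2/(m^{3/2}\eps^3)$\\
$\tau\ge3$ & $k<(N-1)/2$ & $(4,0)$ & $M^{6/7}/\eps^{8/7}$ & no $q\le m$ suffices\\
\bottomrule
\end{tabular}
\caption{Optimal rates, up to constants. The last column applies when $m$ is below a small constant times the passive rate $M^{6/7}/\eps^{8/7}$.}
\label{tab}
\end{table}

The rates have a common explanation. To detect a direct effect, one needs $d$ samples with the same value of $Z$, of which $e$ are experimental. Passive data need four such samples. Setting the cause and all its mediators reduces this to two. Two experiments that divide these variables between them reduce it to three. If no two experiments cover these variables, four samples are still needed.

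Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} sets up the model. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:end} describes the limits of the analysis.

\section{Related Work}
\label{sec:rel}

Much of the literature on experimental design for causal discovery counts distinct experiments and treats the distribution under each one as known~\cite{EGS}. This includes work on targets of bounded size~\cite{SKDV}. In contrast, we count samples. Gao, Wang and Aragam~\cite{GWA} relate the optimal sample complexity of structure learning to that of CI testing, for poly-forests and passive data.

Canonne, Diakonikolas, Kane and Stewart~\cite{CDKS} proved that one passive CI test costs $\Theta(M^{6/7}/\eps^{8/7})$ samples in the sublinear regime. Their lower bound matches three moments in the rare contexts and hides the remaining signal among frequent contexts. We use the same scheme. The new ingredient is a way to match moments jointly across all permitted interventions. It rests on the standard duality between moment matching and polynomials (see, e.g.,~\cite{WY}). Graphs that differ in one edge of a clique also appear in lower bounds on the number of CI tests~\cite{ZSU}.

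The closest work with both kinds of data is that of Acharya, Bhadane, Bhattacharyya, Kandasamy and Sun~\cite{ABBKS}. They give a tight trade-off for distinguishing cause, effect and confounding between two variables, using closeness testing. Passive data alone cannot solve their problem, and there are no mediators. In our problem passive data do suffice, so a lower bound must defeat passive, experimental and mixed statistics at once. The expressions in the second row of Table~\ref{tab} are those of closeness testing~\cite{CDVV,BV}, and for a single edge that upper bound is essentially known. We are not aware of earlier versions of the other two trade-offs, of the covering criterion, or of the exponent $6/7$ in the presence of experiments. Our upper bounds use the flattening technique of Diakonikolas and Kane~\cite{DK}.

Finite-sample results are also known for testing and learning causal models of bounded in-degree with unrestricted interventions~\cite{ABDK}, and for estimating a treatment effect from a trial combined with confounded data~\cite{CZY}.

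\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\TV$ for total variation distance, and $\|\cdot\|$ for the Euclidean norm. Unless stated otherwise, constants depend only on $N$ and the alphabet size $\ell$.

\section{Mathematical Preliminaries}
\label{sec:pre}

\subsection{Causal models and experiments}

We use d-separation and patterns (Markov equivalence classes) as in~\cite{Pearl}. Fix $N,\ell\ge2$. The covariate $Z=X_0$ takes values in $[M]$, and $X_1,\dots,X_N$ take values in $\{0,\dots,\ell-1\}$.

\begin{definition}[Causal model]
A {\bf causal model} consists of a DAG $G$ on $\{0,\dots,N\}$ in which $0$ has no parents, a law for $Z$, and a mechanism $P_i(x_i\mid x_{\mathrm{pa}(i)})$ for each $i\in[N]$. An {\bf intervention} $I$ sets the variables in a {\bf target} $S\subseteq[N]$ to values $\bar x_S$. It produces the law
\[
P^I(z,x)=P(z)\,\one\{x_S=\bar x_S\}\prod_{i\in[N]\setminus S}P_i(x_i\mid x_{\mathrm{pa}(i)}).
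\]
The empty target gives the {\bf passive} law $P$.
\end{definition}

The next assumption combines the stability condition and Assumption~1 of~\cite{WD}.

\begin{assumption}[Minimum level of dependence]
\label{ass}
Whenever $i$ and $j$ are d-connected given $B$, the passive law of $(X_i,X_j,X_B)$ is at total variation distance more than $\eps$ from every law under which $X_i$ and $X_j$ are independent given $X_B$.
\end{assumption}

\begin{definition}[Design]
A {\bf design} is a nonempty family $\F$ of subsets of $[N]$ that is closed under taking subsets. Let $\tau_j$ be the least number of members of $\F$ whose union contains $[N]\setminus\{j\}$, or $\infty$ if there is no such cover. The {\bf covering number} is $\tau=\max_j\tau_j$. The {\bf type} $(d,e)$ of the design is given in Table~\ref{tab}.
\end{definition}

If $\F$ consists of all sets of size at most $k\ge1$, then $\tau=\lceil (N-1)/k\rceil$.

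\begin{definition}[Procedure]
An {\bf $(m,q)$-procedure} receives $m$ passive samples and $q$ experimental samples. Each experimental sample is a fresh draw from some $P^I$ with target in $\F$, where $I$ may depend on all earlier observations. The procedure {\bf succeeds} if, for every model satisfying Assumption~\ref{ass}, it outputs the pattern of $G$ with probability at least $2/3$.
\end{definition}

Since $\emptyset\in\F$, experimental samples can be used as passive ones. We therefore assume $q\le m$.

\subsection{Conditional independence testers}

For a law $P$ of $(X,Y,U)$, let $\mathrm{dist}(P)$ be its total variation distance from the laws under which $X$ and $Y$ are independent given $U$. Let $\Delta(P)=\TV(P,P_{XU}P_{Y|U})$. We use the standard comparison
\begin{equation}
\label{eq:dist}
\mathrm{dist}(P)\le\Delta(P)\le4\,\mathrm{dist}(P).
\end{equation}
For the second inequality, let $Q$ be conditionally independent with $\TV(P,Q)=a$. The successive distances along $P,\ Q,\ P_{XU}Q_{Y|U},\ P_{XU}P_{Y|U}$ are at most $a$, $a$ and $2a$.

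We also need two published results.

\begin{proposition}[Special cases of {\cite[Theorem 1.3]{CDKS}}]
\label{prop:ci}
One can distinguish $\mathrm{dist}(P)=0$ from $\mathrm{dist}(P)>\eps$, with any fixed error probability, using
\begin{enumerate}
\item[(a)] $O(M^{6/7}/\eps^{8/7}+M^{1/2}/\eps^2)$ samples, if $X,Y$ have $O(1)$ values and $U$ has $O(M)$ values;
\item[(b)] $O(M^{2/3}/\eps^{4/3}+M^{1/2}/\eps^2)$ samples, if $X$ has $O(M)$ values and $Y,U$ have $O(1)$ values.
\end{enumerate}
\end{proposition}

\begin{proposition}[Faithful distributions exist~\cite{Meek}]
\label{prop:meek}
For every DAG there is a law of binary variables that factorizes over it and whose conditional independences are exactly its d-separations.
\end{proposition}

\section{Sample Complexity of Causal Discovery with Experiments}
\label{sec:main}

Throughout, $0\le q\le m\le M$, $m>0$, $\eps\le1$ and $r=q/m$. Define
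\[
\Gamma_{d,e}=\Gamma_{d,e}(m,q)=\sqrt m\;r^{e/2}\,\eps^d\,(m/M)^{d-1},
\]
with $r^0=1$. This will be the signal-to-noise ratio of a test that uses $d$ samples per context, $e$ of them experimental. Since $r\le1$ and $\eps m/M\le1$,
\begin{equation}
\label{eq:order}
\Gamma_{3,2}\le\Gamma_{2,2}\le\Gamma_{2,1}\le\Gamma_{2,0},\qquad \Gamma_{4,0}\le\Gamma_{2,0}.
\end{equation}
We prove two lemmas for the upper bound and two for the lower bound, and combine them in Theorem~\ref{thm}.

\subsection{Tests that combine passive and experimental samples}

Call a set of nodes $A$ \emph{ancestral} if it contains $0$ and the parents of all its members. Call the value $\xi$ of $X_A$ the \emph{context}. Interventions outside $A$ do not change the law $p$ of the context.

Suppose a topological order lists $A$, then a set $W$ of $n$ nodes, and then a variable $Y$. Write $X_W=(X,X_B)$, where $X$ is the first variable of $W$ and $X_B$ contains the possible mediators. Fix $\xi$. Let $w(x,b)$ be the passive conditional probability of $X_W=(x,b)$. Let $\mu_{x,b}$ be the probability vector that the mechanism of $Y$ assigns to these values. Put
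\[
D_\xi=\sum_b\sum_{x<x'}w(x,b)\,w(x',b)\,\|\mu_{x,b}-\mu_{x',b}\|^2 .
\]
Let $\Delta_\xi$ be the value of $\Delta$ for $(X,Y,X_B)$ within the context $\xi$. Then $\sum_\xi p_\xi\Delta_\xi$ is its value for $X$ and $Y$ given $X_{A\cup B}$. Write $w(b)=\sum_xw(x,b)$. The triangle inequality, the bound $\sqrt{w(x,b)w(x',b)}\le w(b)$, and Cauchy--Schwarz give
\begin{equation}
\label{eq:D}
\Delta_\xi\le\sum_{b:\,w(b)>0}\ \sum_{x<x'}\frac{w(x,b)w(x',b)}{w(b)}\,\|\mu_{x,b}-\mu_{x',b}\|_1\le\sqrt{\ell^{\,n+2}D_\xi}.
\end{equation}

A \emph{score of type $(d,e)$} is a function $K\in[-1,1]$ of $d$ independent samples. The first $e$ come from prescribed random interventions, which are recorded with the sample. The others are passive. Let $f(\xi)$ be the mean of $K$ given that all $d$ contexts equal $\xi$.

\begin{lemma}[Scores]
\label{lem:score}
In each case below there is a score with $f(\xi)\ge\ell^{-3n-3}\Delta_\xi^2$, and with $f\equiv0$ if $X$ is not a parent of $Y$.
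\begin{enumerate}
\item[(a)] If $n=1$ and $W\in\F$, the score has type $(2,1)$.
\item[(b)] If $W\in\F$, it has type $(2,2)$.
\item[(c)] If $W$ is covered by two members of $\F$, it has type $(3,2)$.
\end{enumerate}
The score in (a) can also be formed for any two variables $X,Y$ outside $A$, provided $X$ can be set. It then has $f\equiv0$ if $X$ is not an ancestor of $Y$. It satisfies the stated inequality, with $B=\emptyset$, if all parents of $X$ lie in $A$.
\end{lemma}

\begin{proof}
Superscripts index samples. To \emph{randomize} variables is to set them to independent uniform values.

(c) Write $W=S\sqcup S'$ with $S,S'\in\F$. Sample 1 randomizes $S$, sample 2 randomizes $S'$, and sample 3 is passive. Each mechanism in $W$ is active in exactly one of the first two samples. Hence
\begin{equation}
\label{eq:halves}
\Pr\big(X_W^1=X_W^2=(x,b)\mid\xi\big)=\ell^{-n}w(x,b).
\end{equation}
An agreeing pair thus acts as one passive sample with two independent responses. Take
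\[
K=\one\{X_W^1=X_W^2,\ X_B^3=X_B^1,\ X^3\ne X^1\}\,\big(\one\{Y^1=Y^2\}-\one\{Y^1=Y^3\}\big).
\]
Then
\[
f(\xi)=\ell^{-n}\sum_b\sum_{x\ne x'}w(x,b)w(x',b)\,\langle\mu_{x,b},\,\mu_{x,b}-\mu_{x',b}\rangle=\ell^{-n}D_\xi .
\]

(b) Both samples randomize $W$. Take $K=\one\{X_B^1=X_B^2,\,Y^1=Y^2\}(\one\{X^1=X^2\}-1/\ell)$. Then
\[
f(\xi)=\ell^{-2n-1}\sum_b\sum_{x<x'}\|\mu_{x,b}-\mu_{x',b}\|^2\ge\ell^{-2n-1}D_\xi .
\]

(a) Let $J$ be a fair bit. Sample 1 randomizes $X$ if $J=1$ and uses the empty target otherwise. Sample 2 is passive. Take $K=\one\{Y^1=Y^2\}\big(J\,\one\{X^1=X^2\}-(1-J)/\ell\big)$. Then
\[
f(\xi)=\frac1{2\ell}\Big(\sum_xw(x)\|\mu_x\|^2-\Big\|\sum_xw(x)\mu_x\Big\|^2\Big)=\frac{D_\xi}{2\ell}.
\]

All three means vanish when $\mu_{x,b}$ does not depend on $x$, and \eqref{eq:D} gives the inequality.

Now let $X,Y$ be arbitrary variables outside $A$. Let $\mu_x$ be the law of $Y$ given $\xi$ when $X$ is set to $x$. If $X$ is not an ancestor of $Y$, every $\mu_x$ equals the passive conditional law $\mu$. Both terms of the score in (a) then have mean $\|\mu\|^2/(2\ell)$, and they cancel. If all parents of $X$ lie in $A$, the passive conditional law of $(X,Y)$ is $w(x)\mu_x(y)$, so the computation in (a) and \eqref{eq:D} apply unchanged.
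\end{proof}

The next lemma turns a score into a test without knowledge of $p$.

\begin{lemma}[From scores to tests]
\label{lem:test}
Fix $\gamma,\rho\in(0,1)$ and a score of type $(d,e)\in\{(2,1),(2,2),(3,2)\}$. Consider the hypotheses
\[
H_0:\ f\equiv0,\qquad H_1:\ f(\xi)\ge\gamma\Delta_\xi^2\ \text{ for all $\xi$, and }\ \sum_\xi p_\xi\Delta_\xi\ge\eps .
\]
If $\Gamma_{d,e}$ exceeds a constant depending on $N,\ell,\gamma,\rho$, they can be distinguished with error at most $\rho$. In expectation the test uses at most $2m$ passive and $2q$ experimental samples. Here $m$ and $q$ need not be integers.
\end{lemma}

\begin{proof}
We first flatten $p$ as in~\cite{DK}. Draw $\mathrm{Poisson}(m)$ passive samples, and let $n_\xi$ count those with context $\xi$. Split $\xi$ into $1+n_\xi$ bins. Every later sample with context $\xi$ is sent to one of these bins uniformly at random. A bin $\sigma$ of $\xi$ has mass $p_\sigma=p_\xi/(1+n_\xi)$ and inherits $f$ and $\Delta$ from $\xi$.

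Put $\bar\Delta=\sum_\xi p_\xi\Delta_\xi$ and $a=6/\rho$. There are at most $\ell^NM$ contexts, and $\E[1/(1+n_\xi)]\le1/(mp_\xi)$. By Markov's inequality, with probability at least $1-\rho/2$,
\begin{equation}
\label{eq:flat}
\#\{\text{bins}\}\le2a\ell^NM,\qquad \sum_\sigma p_\sigma^2\le\frac am,\qquad \sum_\sigma p_\sigma^2\Delta_\sigma\le\frac{a\bar\Delta}m .
\end{equation}
Condition on a splitting that satisfies \eqref{eq:flat}.

Draw a separate batch for each argument of $K$. Its size is $\mathrm{Poisson}(q)$ for an experimental argument and $\mathrm{Poisson}(m)$ for a passive one. In each bin hit by all $d$ batches, evaluate $K$ on the first sample from each batch. Let $T$ be the sum of these values. The bins contribute independently, and $\sigma$ is hit by all batches with probability
\[
g_\sigma=(1-\exp(-qp_\sigma))^e\,(1-\exp(-mp_\sigma))^{d-e}.
\]
Therefore $\E T=\sum_\sigma g_\sigma f(\sigma)$ and, for $e\in\{1,2\}$,
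\[
\operatorname{Var}T\le\sum_\sigma g_\sigma\le q^e\sum_\sigma p_\sigma^e\le a\,m\,r^e .
\]

Under $H_0$ we have $\E T=0$. Under $H_1$, let $y_\sigma=\min(mp_\sigma,1)$, so that $g_\sigma\ge2^{-d}r^ey_\sigma^d$. By the last part of \eqref{eq:flat}, bins with $mp_\sigma>2a$ contribute at most $\bar\Delta/2$ to $\sum_\sigma p_\sigma\Delta_\sigma=\bar\Delta$. The other bins have $y_\sigma\ge mp_\sigma/(2a)$. Hence $\sum_\sigma y_\sigma\Delta_\sigma\ge m\eps/(4a)$. Since $\Delta_\sigma^2\ge\Delta_\sigma^d$, H\"older's inequality gives
\[
\E T\ge\gamma2^{-d}r^e\sum_\sigma(y_\sigma\Delta_\sigma)^d\ge\gamma2^{-d}r^e\,\frac{(m\eps/4a)^d}{(2a\ell^NM)^{d-1}}=:T_* .
\]
The ratio $T_*/\sqrt{amr^e}$ is a constant multiple of $\Gamma_{d,e}$. When it is large, Chebyshev's inequality shows that comparing $T$ with $T_*/2$ errs with probability at most $\rho/2$.
\end{proof}

\subsection{Hiding an edge from all permitted experiments}

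Relabel the variables so that $\tau=\tau_N$, and put $n=N-1$ and $W=[n]$. Let $G_1$ be the complete DAG in the order $0,1,\dots,N$. Let $G_0$ be $G_1$ without the edge $1\to N$. The only d-separation between two nodes of $G_0$ is that of $1$ and $N$ given all other nodes, because omitting any node opens a fork or a chain. We call this the \emph{critical query}.

We use binary $X_i$. If $\ell>2$, let all mechanisms read a nonzero input as $1$, so that every intervention is equivalent to a binary one.

For one value of $Z$, the mechanisms form a point $\theta$ of the cube $\Theta=[0,1]^{2^N-1}$. Its coordinates are the probabilities of $X_i=1$ given $x_1,\dots,x_{i-1}$. Write $P_\theta^I$ for the resulting laws of $(X_1,\dots,X_N)$. Each probability $P_\theta^I(x)$ is affine in each coordinate of $\theta$.

For $b\in\{0,1\}^{n-1}$, let $u_b$ and $v_b$ be the probabilities of $X_N=1$ given $X_W=(1,b)$ and $X_W=(0,b)$. The mechanisms compatible with $G_0$ form $\Theta_0=\{\theta\in\Theta:u=v\}$. Let $\Delta(\theta)$ be the passive value of $\Delta$ for $X_1$ and $X_N$ given $X_2,\dots,X_n$.

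Assign to the types $(2,1),(2,2),(3,2),(4,0)$ the weights $\omega=3,\,2,\,3/2,\,1$, respectively. Call a pair $(s,t)$ of nonnegative integers \emph{safe} if
\[
s+\omega t<4 .
\]
A \emph{safe product} is a product of probabilities $P_\theta^I(x)$ that has $s$ passive factors and $t$ factors with targets in $\F$, for some safe $(s,t)$. Each factor has its own $I$ and $x$. There are at most three factors.

\begin{lemma}[Moment matching across interventions]
\label{lem:match}
There are finitely supported probability measures $\pi_0$ on $\Theta_0$ and $\pi_1$ on $\Theta$ that give every safe product the same mean, and for which $\eta:=\E_{\pi_1}\Delta(\theta)>0$.
\end{lemma}

\begin{proof}
The main step is the following claim.

\medskip
\noindent\emph{Claim. Let $F$ be a constant plus a linear combination of safe products. If $F\ge0$ on $\Theta$ and $F=0$ on $\Theta_0$, then $F\equiv0$.}
\medskip

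\emph{Step 1: two expansions of one polynomial.} The gradient of $F$ vanishes at all interior points of $\Theta$ that lie in $\Theta_0$. Since $F$ is a polynomial, the gradient vanishes on the whole subspace $u=v$. Fix $b$. Differentiating along the direction that raises $u_b$ and $v_b$ together gives
\[
F_{u_bu_b}+F_{u_bv_b}=0=F_{u_bv_b}+F_{v_bv_b}\qquad\text{when }u=v .
\]
Thus $F_{u_bu_b}$ and $F_{v_bv_b}$ restrict to the same polynomial $H$ on this subspace. We will show that $H=0$.

For $i\in W$, let $\alpha_i$ be the probability that mechanism $i$ gives to the $i$th entry of $(1,b)$, given the earlier entries. Define $\beta_i$ likewise for $(0,b)$. Then $\beta_1=1-\alpha_1$. After replacing some coordinates by their complements, we may treat $\alpha_1,\dots,\alpha_n,\beta_2,\dots,\beta_n$ as distinct coordinates of $\theta$. Write $\alpha^U=\prod_{i\in U}\alpha_i$, and likewise $\beta^U$.

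If $I$ has target $S$, then $\partial P_\theta^I(x)/\partial u_b$ is $0$ or $\pm\alpha^{W\setminus S}$. So $H$ is a linear combination of terms
\begin{equation}
\label{eq:A}
\alpha^{W\setminus S}\,\alpha^{W\setminus S'}\,g .
\end{equation}
Here $S,S'$ are the targets of two factors of a safe product, and $g$ is the third factor restricted to $u=v$, or $1$ if there is no third factor. Differentiating in $v_b$ instead expresses $H$ as a linear combination of terms
\begin{equation}
\label{eq:B}
\beta^{W\setminus S}\,\beta^{W\setminus S'}\,g .
\end{equation}
By \eqref{eq:A}, $H$ has degree at most $3$ in $\alpha_1$ and at most $1$ in each $\beta_i$ with $i\ge2$. By \eqref{eq:B}, it has degree at most $1$ in each $\alpha_i$ with $i\ge2$.

\emph{Step 2: covering terms.} Call a term \emph{covering} if $S\cup S'\supseteq W$. For $\omega=1$ there are no covering terms, since $\tau_N\ge3$. For $\omega=3$ there are none, since a safe product with two or more factors is entirely passive. For $\omega\in\{2,3/2\}$ we have $n\ge2$, and the following hold.
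\begin{enumerate}
\item[(i)] Any two factors of a three-factor safe product include a passive one, and they do not cover $W$.
\item[(ii)] A covering term \eqref{eq:A} is a multilinear monomial in $\alpha_1,\dots,\alpha_n$ that contains some $\alpha_i$ with $i\ge2$.
\end{enumerate}
For (i), all three factors are passive if $\omega=2$. If $\omega=3/2$, at most one is experimental, and no single target covers $W$. For (ii), part (i) gives $g=1$, and the sets $W\setminus S$ and $W\setminus S'$ are disjoint. One of them equals $W$ if $\omega=2$, and both are nonempty if $\omega=3/2$.

\emph{Step 3: divisibility.} In the expansion \eqref{eq:A}, delete every monomial divisible by $\alpha_i^2$ for some $i\ge2$. By Step~1 this does not change $H$. A non-covering term is divisible by $\alpha_i^2$ for some $i\in W$, so it either disappears or leaves a multiple of $\alpha_1^2$. Hence
\[
H=\alpha_1^2H'+\Lambda ,
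\]
where $H'$ is a polynomial and $\Lambda$ is a linear combination of covering terms.

For $\omega\in\{1,3\}$ we have $\Lambda=0$. In the other cases, set $\beta_2=\dots=\beta_n=0$ in \eqref{eq:B}. By (i), the terms from three-factor products contain $\beta^W$ and vanish. The remaining terms become polynomials in $\beta_1$ alone. So after this substitution $H$ depends only on $\alpha_1$. By (ii), the substitution leaves $\Lambda$ unchanged, its monomials cannot cancel against a multiple of $\alpha_1^2$, and each of them contains a variable other than $\alpha_1$. Thus $\Lambda=0$ here too.

We have shown that $\alpha_1^2$ divides $H$. Exchanging the roles of $\alpha$ and $\beta$ shows that $(1-\alpha_1)^2$ divides $H$. Since $H$ has degree at most $3$ in $\alpha_1$, it follows that $H=0$.

\emph{Step 4: proof of the claim.} Fix all coordinates other than $u$ at interior values. Then $F$ is a polynomial of degree at most $3$ in $u-v$, with a local minimum of value $0$ at the origin. Its Hessian there is positive semidefinite with zero diagonal, so the Hessian is zero. What remains is a homogeneous cubic that is nonnegative near the origin, and such a cubic is zero. Hence $F\equiv0$.

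\emph{Step 5: duality.} Let $\Phi(\theta)$ be the finite vector of all safe products. Let $\mathcal K_0\subseteq\mathcal K$ be the convex hulls of $\Phi(\Theta_0)$ and $\Phi(\Theta)$. Suppose $\mathcal K_0$ misses the relative interior of $\mathcal K$. Proper separation~\cite[Theorem 11.3]{Rock} then gives an affine function that is nonnegative on $\mathcal K$, zero on $\mathcal K_0$, and not identically zero on $\mathcal K$. Its composition with $\Phi$ contradicts the claim.

So some $y\in\mathcal K_0$ lies in the relative interior of $\mathcal K$. Choose $\theta^\dagger$ with $\Delta(\theta^\dagger)>0$. Then $y=a\Phi(\theta^\dagger)+(1-a)y'$ for some $a\in(0,1)$ and $y'\in\mathcal K$. The two representations of $y$ as a convex combination give $\pi_0$ and $\pi_1$.
\end{proof}

There are finitely many designs for each $N$, so $\eta$ is bounded below by a constant. We now build random models from $\pi_0$ and $\pi_1$. Two values of $Z$ are reserved to enforce Assumption~\ref{ass} on the non-critical queries.

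By Proposition~\ref{prop:meek}, there is a model with $Z\in\{1,2\}$ whose passive law $P^*$ is faithful to $G_0$. Let $4\delta\in(0,1]$ be its smallest value of $\Delta$ over the non-critical queries. Set
\[
R=102/\delta,\qquad \kappa=32(R+51)/\eta,\qquad \eps_0=\min(\delta/3,\,1/\kappa),\qquad \zeta=m/(2M).
\]
For $\eps\le\eps_0$ and $h\in\{0,1\}$, define a random model on $G_h$ in which $P(Z=z)$ is proportional to a weight $\nu_z$.
\begin{itemize}
\item The values $z=1,2$ keep their mechanisms from $P^*$ and have $\nu_z=R\,P^*(Z=z)$.
\item Independently, each $z\ge3$ is \emph{heavy} with probability $\zeta$. Then $\nu_z=1/m$ and all its mechanisms are fair coins.
\item Otherwise $z$ is \emph{light}. Then $\nu_z=\kappa\eps/M$ and its mechanisms $\theta_z$ are drawn independently from $\pi_h$.
\end{itemize}

A learner interacts with this model as follows. Each $z$ independently receives $\mathrm{Poisson}(m\nu_z)$ passive units and $\mathrm{Poisson}(q\nu_z)$ experimental units. The learner sees all the counts and then opens the units in any order. Opening a unit at $z$ returns a fresh sample conditional on $Z=z$. For an experimental unit, the learner first chooses an intervention with target in $\F$.

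\begin{lemma}[Indistinguishable models]
\label{lem:hard}
There are constants $M_0$ and $C$ such that the following hold for $M\ge M_0$ and $\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] For each $h$, the random model satisfies Assumption~\ref{ass} with probability at least $0.98$.
\item[(b)] For every learner, the Kullback--Leibler divergence of its transcript under $h=1$ from its transcript under $h=0$ is at most $C\max(\Gamma_{4,0},\Gamma_{d,e})^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The light values have total weight at most $1$. The total weight of the heavy values has mean at most $1/2$, so it is at most $50$ with probability at least $0.99$. In that event $\TV(P,P^*)\le51/R=\delta/2$. By \eqref{eq:dist}, every non-critical query is then at distance at least $\delta/2>\eps$ from conditional independence. This settles $h=0$.

For $h=1$, the variables $\one\{z\text{ light}\}\Delta(\theta_z)$ are independent, lie in $[0,1]$, and have mean at least $\eta/2$. For large $M$, their sum exceeds $\eta M/8$ with probability at least $0.99$. When both events hold, the critical query has
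\[
\Delta>\frac{\kappa\eps}{M}\cdot\frac{\eta M}{8}\cdot\frac1{R+51}=4\eps ,
\]
and \eqref{eq:dist} applies.

(b) By convexity of the divergence we may fix the learner's randomness. We may also assume that it opens every unit.

First consider one value $z\ge3$ and a deterministic adaptive rule for opening its units. The \emph{record} at $z$ consists of the counts $(s,t)$ of passive and experimental units, the interventions chosen, and the outcomes. Put $\lambda=\kappa\eps m/M\le1$ and
\[
\varphi_\lambda(s,t)=\exp(-\lambda(1+r))\,\frac{\lambda^{s+t}r^t}{s!\,t!}.
\]
The record has probability
\[
L_h=\zeta\,\varphi_1(s,t)\,Q_\circ+(1-\zeta)\,\varphi_\lambda(s,t)\,Q_h .
\]
Here $Q_h$ is the mean under $\pi_h$ of the product of the outcome probabilities, and $Q_\circ$ is the same product for fair coins. For fixed counts, each $Q_h$ sums to $1$ over the outcome sequences. Every possible sequence has $Q_\circ\ge2^{-N(s+t)}$. If $(s,t)$ is safe, then $Q_0=Q_1$ by Lemma~\ref{lem:match}. Keeping only the heavy term in the denominator gives
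\begin{equation}
\label{eq:chi}
\sum_{\text{records}}\frac{(L_1-L_0)^2}{L_0}\le\frac{2\exp(2)}{\zeta}\sum_{(s,t)\text{ unsafe}}\frac{2^{N(s+t)}}{s!\,t!}\,\lambda^{2(s+t)}r^t .
\end{equation}
The minimal unsafe pairs are as follows.
\begin{center}
\begin{tabular}{cll}
\toprule
Type & Minimal unsafe $(s,t)$ & Values of $\lambda^{2(s+t)}r^t$\\
\midrule
$(2,1)$ & $(4,0),(1,1),(0,2)$ & $\lambda^8,\ \lambda^4r,\ \lambda^4r^2$\\
$(2,2)$ & $(4,0),(2,1),(0,2)$ & $\lambda^8,\ \lambda^6r,\ \lambda^4r^2$\\
$(3,2)$ & $(4,0),(3,1),(1,2),(0,3)$ & $\lambda^8,\ \lambda^8r,\ \lambda^6r^2,\ \lambda^6r^3$\\
$(4,0)$ & $s+t=4$ & $\lambda^8r^t$\\
\bottomrule
\end{tabular}
\end{center}
Every entry is at most $\max(\lambda^8,\lambda^{2d}r^e)$. In the second row this holds because $\lambda^6r$ is the geometric mean of its neighbors. Since $\lambda,r\le1$, the same bound holds for all unsafe pairs. So \eqref{eq:chi} is $O\big(\zeta^{-1}\max(\lambda^8,\lambda^{2d}r^e)\big)$, uniformly over rules.

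The probability of a full transcript is the product of the probabilities of its records, and the factors for $z=1,2$ do not depend on $h$. The divergence is therefore the sum over $z\ge3$ of $\E_{h=1}\log(L_1/L_0)$, evaluated at the record of $z$.

To bound one summand, condition on all randomness at the other values of $Z$, including responses drawn in advance for each of their units and each intervention. The learner then acts at $z$ by a deterministic rule. The conditional mean is a Kullback--Leibler divergence, so it is at most the $\chi^2$ divergence in \eqref{eq:chi}. Summing over $z$ bounds the total by a constant times
\[
\frac{M^2}{m}\max(\lambda^8,\lambda^{2d}r^e)=\max\big(\kappa^8\Gamma_{4,0}^2,\ \kappa^{2d}\Gamma_{d,e}^2\big).\qedhere
\]
\end{proof}

\subsection{The value of experiments}

\begin{theorem}[Sample complexity with experiments]
\label{thm}
For all $N,\ell\ge2$ there are positive constants $c_0,C_0,\eps_0,M_0$ with the following property. Let $\F$ be a design of type $(d,e)$. Let $\eps\le\eps_0$, $M\ge M_0$, $1\le m\le M$ and $0\le q\le m$. Put $\Gamma=\max(\Gamma_{4,0},\Gamma_{d,e})$.
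\begin{enumerate}
\item[(a)] If $\Gamma\ge C_0$, some $(m,q)$-procedure succeeds.
\item[(b)] If $\Gamma\le c_0$, no $(m,q)$-procedure succeeds.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:order}, $\Gamma_{2,0}=\eps^2m^{3/2}/M\ge C_0$. Together with $m\le M$, this gives
\begin{equation}
\label{eq:enough}
m\ge C_0^{2/3}M^{2/3}/\eps^{4/3},\qquad m\ge C_0M^{1/2}/\eps^2 .
\end{equation}
If $\Gamma_{4,0}\ge C_0$, then also $m\ge C_0^{2/7}M^{6/7}/\eps^{8/7}$. Proposition~\ref{prop:ci} then answers all of the $O(1)$ CI queries from passive data, and these answers determine the pattern.

Otherwise $\tau\le2$ and $\Gamma_{d,e}\ge C_0$. Every singleton then belongs to $\F$, and $\Gamma_{2,1}\ge C_0$ by \eqref{eq:order}. We recover $G$ itself in three stages, with fresh samples for each test.

\emph{The order.} Start from $A=\{0\}$. For every ordered pair of distinct nodes $i,j\notin A$, apply Lemma~\ref{lem:test} to the score of Lemma~\ref{lem:score}(a) with $X=X_i$ and $Y=X_j$. If all parents of $j$ lie in $A$, then $H_0$ holds for every $i$. If not, follow parents outside $A$ backwards from $j$ until reaching a node $i$ whose parents all lie in $A$. The resulting directed path d-connects $i$ and $j$ given $A$. By Assumption~\ref{ass} and \eqref{eq:dist}, $H_1$ holds for this $i$. So the nodes $j$ for which every test accepts $H_0$ are exactly those whose parents lie in $A$. Add one of them to $A$ and repeat. This gives a topological order, which we relabel $0,1,\dots,N$.

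\emph{Edges within $[N]$.} For $1\le i<j$, take $A=\{0,\dots,i-1\}$, $W=\{i,\dots,j-1\}$ and $Y=X_j$. The set $W$ is covered by $\tau$ members of $\F$, so Lemma~\ref{lem:score} provides a score of type $(d,e)$. It satisfies $H_0$ if $i\to j$ is absent. It satisfies $H_1$ if the edge is present, because adjacent nodes are always d-connected. Lemma~\ref{lem:test} decides which holds.

\emph{Edges from $Z$.} The edge $0\to j$ is absent exactly when $Z$ and $X_j$ are independent given $X_1,\dots,X_{j-1}$. Proposition~\ref{prop:ci}(b) and \eqref{eq:enough} decide this.

There are $O(1)$ tests in all. Run each with a small constant error probability and with parameters $(m/C_1,q/C_1)$, where $C_1$ is a large constant. By Markov's inequality the total budgets are exceeded with probability at most $1/10$, in which case we stop. The rescaling changes each $\Gamma_{d,e}$ by a constant factor, which $C_0$ absorbs. A union bound completes the proof.

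(b) A learner in Lemma~\ref{lem:hard} can simulate any $(m,q)$-procedure. The total weight is at least $R\ge408$. By Chebyshev's inequality, there are at least $m$ passive and $q$ experimental units, except with probability $0.02$. Given the model and the two totals, shuffling the units of each kind produces independent draws from the law of $Z$. The learner opens them in the shuffled order, as the procedure directs.

The graphs $G_0$ and $G_1$ have different patterns. By Lemma~\ref{lem:hard}(a), a successful procedure would identify either value of $h$ with probability at least $2/3-0.04>0.6$. The two transcript laws would then be more than $0.2$ apart in total variation. For small $c_0$, this contradicts Lemma~\ref{lem:hard}(b) and Pinsker's inequality.
\end{proof}

Solving for $m$ or $q$ gives Table~\ref{tab}. The corollaries keep the assumptions $\eps\le\eps_0$ and $M\ge M_0$.

\begin{corollary}[Total number of samples]
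\label{cor:total}
If $\eps\ge CM^{-1/(2d)}$ for a large constant $C$, the least total number of samples used by a successful procedure is
\[
\Theta\big(M^{(2d-2)/(2d-1)}\big/\eps^{2d/(2d-1)}\big),\qquad d=\min(\tau,3)+1 .
\]
\end{corollary}

\begin{proof}
Up to a factor of two we may take $q=m$. Then $\Gamma=\eps^dm^{d-1/2}/M^{d-1}$. The condition on $\eps$ ensures that $\Gamma$ reaches $C_0$ at some $m\le M$.
\end{proof}

\begin{corollary}[Trade-off and minimum useful size]
Let $\tau\le2$ and $m\le M$. Suppose $\Gamma_{4,0}\le c_0$ and $\Gamma_{d,e}(m,m)\ge C_0$. Then the least sufficient $q$ has the order given in the last column of Table~\ref{tab}.

Moreover, fix $\eps$ and suppose that $q$ is $o(M^{2/7})$, $o(M^{4/7})$ or $o(M^{5/7})$, for the types $(2,1)$, $(2,2)$ and $(3,2)$ respectively. Then $m=\Omega(M^{6/7})$ passive samples remain necessary.
\end{corollary}

\begin{proof}
For the first part, solve $\Gamma_{d,e}=\Theta(1)$ for $q$. For the second, take $m=\lfloor cM^{6/7}\rfloor$ with $c$ small. Then $\Gamma_{4,0}\le c_0$ and $\Gamma_{d,e}=o(1)$, so Theorem~\ref{thm}(b) applies.
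\end{proof}

\subsection{The effect of domain expertise}

The graphs $G_0$ and $G_1$ share a causal order and differ in only one edge and one CI query. The lower bound therefore survives a great deal of side information.

\begin{corollary}[Known causal order]
\label{cor:order}
Suppose an expert supplies a topological order whose last node is $j$. Then Theorem~\ref{thm} holds with $\tau_j$ in place of $\tau$. Its lower bound persists if the expert also reveals every edge other than the one between the first and last of the $N$ variables, and answers every CI query other than the critical one.
\end{corollary}

\begin{proof}
For the upper bound, omit the first stage. Every set $W$ in the second stage avoids $j$, so it is covered by $\tau_j$ targets. For the lower bound, build $G_0$ and $G_1$ on the given order. Lemma~\ref{lem:match} uses only the covering number for the last node, and the expert's answers are the same for both graphs.
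\end{proof}

For the design of all targets of size at most $k$, all the $\tau_j$ are equal. In that case the causal order saves only a constant factor.

Now let $\F$ consist of all subsets of $[N-1]$, so that $X_N$ cannot be set. Then $\tau=\infty$ but $\tau_N=1$. For fixed $\eps$, these experiments alone leave the rate at $M^{6/7}$. So does knowing an order that ends in $N$ without running experiments, by Corollary~\ref{cor:order} with $\F=\{\emptyset\}$. The two together give $M^{2/3}$. Hence an experiment has no value in samples that is independent of the expertise already available.

\section{Numerical Illustration}
\label{sec:ex}

With single-variable experiments, Corollary~\ref{cor:total} gives the exponent $2/3$ for $N=2$, $4/5$ for $N=3$, and $6/7$ for every $N\ge4$. We check the score behind the middle case by an exact calculation.

Within one context, let $P(X_1=1)=0.4$. Let $X_2=1$ with probability $0.8$ if $X_1=1$ and $0.3$ if $X_1=0$. Let $X_3=X_1\lor X_2$. The direct effect of $X_1$ appears only when $X_2=0$, where $w(1,0)=0.08$ and $w(0,0)=0.42$. Hence $D_\xi=2(0.08)(0.42)=0.0672$.

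A sample that randomizes $X_1$ and a sample that randomizes $X_2$ agree at $(1,0)$ with probability $(0.1)(0.2)=0.02$. They agree at $(0,0)$ with probability $(0.35)(0.3)=0.105$. These are one quarter of the passive probabilities, as \eqref{eq:halves} states. The mean score is
\[
(0.02)(0.42)+(0.105)(0.08)=0.0168=D_\xi/4 .
\]
With one more mediator, no two single-variable experiments cover $W$. Lemma~\ref{lem:match} then shows that no three-sample score can have mean zero whenever the edge is absent and positive mean whenever $\Delta_\xi>0$.

\section{Closing Remarks}
\label{sec:end}

We determined, up to constants, how far experiments can reduce the sample complexity of causal discovery when one covariate has many values. The answer depends on whether one, two, or more permitted targets are needed to cover a cause and its mediators. It differs sharply from the value assigned by an oracle model. On our hard instances, one oracle answer removes the need for data, while experiments with $\tau\ge3$ save at most a constant factor.

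The analysis has several limits. The bounds are worst-case over graphs, and we have not tracked how the constants grow with $N$ and $\ell$. The experimenter can neither set $Z$ nor recruit units by their value of $Z$, although the lower bound allows the covariates of all units to be seen in advance. Repetition raises the confidence to $1-\alpha$ at the cost of a factor $O(\log(1/\alpha))$, which we do not claim is optimal. Finally, we treat only $m\le M$. This loses nothing when $\eps\ge CM^{-1/8}$, because $M$ passive samples then suffice. For smaller $\eps$, we leave the trade-off beyond $M$ samples open.

\end{document}
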